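# Two-stage stochastic programs with linear induced constraints: singular multipliers, price spikes and the limit law of infeasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without relatively complete recourse, the multipliers of a two-stage program may have a singular part, which appears after discretization as a few very large scenario prices. We find the limit law of these spikes for strictly feasible convex programs with a compact first-stage set, linear induced constraints and Lipschitz recourse cost. The linear term $c$ of the objective is drawn from an arbitrary density on the set where the resultant $\nu(c)$ of the singular multiplier is unique. For every convergent discretization, with ties among multipliers broken lexicographically, the number of spikes has the same limit law. Its generating function is $\det(I+(z-1)\nabla\nu(c))$ where $\nu$ is differentiable. At smooth boundary points the singular mass is divided among the spikes uniformly at random. For $N$ independent samples, under three nondegeneracy conditions, $N$ times the probability that the computed solution has no recourse converges to a gamma variable whose shape is the number of spikes. For smooth data and regular $c$, the same laws hold with $c$ fixed.

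## 1. Introduction

Let $(S,\Sigma,\sigma)$ be a probability space. Let $f$ be a closed proper convex function on $R^n$ with compact effective domain $C$, representing the first-stage cost and constraints. For $c\in R^n$ consider the two-stage program

$$\mathrm P(c)\qquad\text{minimize}\quad f(x)-c\cdot x+\int_S Q(s,x)\,\sigma(ds),$$

in which the recourse cost has the form

$$Q(s,x)=\begin{cases}q(s,x)&\text{if } a_j(s)\cdot x\le b_j(s)\text{ for }j=1,\dots,m,\\ +\infty&\text{otherwise.}\end{cases}\tag{1.1}$$

The data are measurable in $s$, and $|a_j(s)|=1$. The function $q(s,\cdot)$ is convex on $R^n$ with Lipschitz constant $L(s)$, and both $L$ and $q(\cdot,0)$ are summable.

The main instance is linear programming with fixed recourse [2],

$$Q(s,x)=\min\{e(s)\cdot y\mid Wy=h(s)-T(s)x,\ y\ge0\},\tag{1.2}$$

where $W$ has full row rank, $e,h,T$ are square summable, and the second stage is dual feasible. The inequalities in (1.1) come from the extreme rays of the cone polar to $\{Wy\mid y\ge0\}$, and $q$ is a maximum over dual basic feasible solutions. (A vacuous inequality not involving $x$ may be replaced by a fixed one that is strictly satisfied on $C$.)

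Put

$$K^j=\{x\mid a_j(s)\cdot x\le b_j(s)\text{ almost surely}\},\qquad K=\bigcap_jK^j .\tag{1.3}$$

These sets are closed and convex, and $K$ is the *induced feasible set*. We assume throughout *strict feasibility*, in the sense that $C\cap\operatorname{int}K\neq\emptyset$. Relatively complete recourse, which would mean $C\subset K$, is not assumed.

Let $\bar q=\int q(s,\cdot)\,\sigma(ds)$ and $\Phi=f+\bar q$. By [3, Thm. 23.8], $x$ solves $\mathrm P(c)$ if and only if

$$c=\rho+\nu,\qquad \rho\in\partial\Phi(x),\qquad \nu\in N_K(x),\tag{1.4}$$

where $N_K$ is the normal cone. We call $(\rho,\nu)$ a *splitting* of $c$. A splitting valid at one solution is valid at all of them. Let $U$ be the set of $c$ having only one splitting, and write $\nu(c)$ for its second component. For instance, $c\in U$ if $\Phi$ is differentiable at a solution.

The vector $\rho$ is accounted for by first-stage multipliers and summable scenario prices [4]. The vector $\nu$ comes from the induced constraints. When these bind only on a null set of scenarios, as in (H1) below, no summable multiplier on them can produce a nonzero $\nu$. It is then the resultant of the singular multiplier of Rockafellar and Wets, corresponding to $-x_1^*$ in [1, § 3]. We call $\nu(c)$ the *singular price*.

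Rockafellar and Wets compare a one-dimensional program having a singular multiplier with its discretization, in which one price grows like the number of scenarios [1, Examples 1 and 2]. Our purpose is to find the general law behind that observation.

An *approximation* of P consists of finite convex functions $q_N\to\bar q$ (pointwise) and polyhedra $K_N^j\to K^j$ (in the Painlevé–Kuratowski sense). Each $K^j_N$ is given by finitely many inequalities with unit normals, said to be of *class* $j$. List all these inequalities as $\alpha_i\cdot x\le\beta_i$, in any order not depending on $c$. With $\Phi_N=f+q_N$ and $K_N=\bigcap_jK_N^j$, the approximating program is

$$\mathrm P_N(c)\qquad\text{minimize}\quad\Phi_N(x)-c\cdot x\quad\text{over }K_N .$$

Independent sampling from $\sigma$ gives an approximation almost surely (Lemma 1), namely

$$q_N=\frac1N\sum_{l\le N}q(s_l,\cdot),\qquad K_N^j=\{x\mid a_j(s_l)\cdot x\le b_j(s_l),\ l\le N\}.\tag{1.5}$$

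For large $N$ and almost every $c$, the program $\mathrm P_N(c)$ has a unique solution $x_N$. Let $\lambda=\lambda(c)$ be its vector of Kuhn–Tucker multipliers, the lexicographically least if there are several. Define

$$I_N=\{i\mid\lambda_i>0\},\qquad\kappa_N=|I_N|,\qquad\nu_N=\sum_i\lambda_i\alpha_i,\qquad\rho_N=c-\nu_N .$$

In (1.5) each scenario has weight $1/N$, so $\lambda_i$ contributes $N\lambda_i\alpha_i$ to its price. We therefore call the members of $I_N$ *spikes*. The *share* of a spike is its multiplier divided by the sum of the multipliers in its class. The vector $\theta_N$ of shares lies in a product of simplices, one for each class represented in $I_N$.

The main results are the next two theorems.

**THEOREM 1.** *There are Borel functions $p_0,\dots,p_n\ge0$ on $U$, with sum $1$, such that*

$$\operatorname{vol}\{c+(z-1)\nu(c)\mid c\in B\}=\sum_{k=0}^nz^k\int_Bp_k(c)\,dc\tag{1.6}$$

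*for all $z>0$ and Borel sets $B\subset U$. At almost every $c\in U$ where $\nu$ is differentiable relative to $U$,*

$$\sum_{k=0}^np_k(c)z^k=\det\big(I+(z-1)\nabla\nu(c)\big).\tag{1.7}$$

*Let $c$ be random with any density $w$ vanishing outside $U$, and put $\bar p_k=\int p_kw\,dc$. Then the following hold for every approximation.*

(a) $\Pr\{\kappa_N=k\}\to\bar p_k$.

(b) *One has $\nu_N(c)\to\nu(c)$, and the positive multipliers are bounded away from $0$ in probability.*

(c) *Suppose that, almost surely, each $K^j$ has at most one unit normal at the solution of $\mathrm P(c)$. Given $c$, draw $\theta_N'$ uniformly from the product of simplices containing $\theta_N$. Then the total variation distance between the laws of $(x_N,I_N,\theta_N)$ and $(x_N,I_N,\theta_N')$ tends to $0$.*

The second theorem concerns the probability $V(x)=\sigma\{s\mid Q(s,x)=+\infty\}$ that a decision has no recourse. It involves three conditions.

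- (H1) For almost every $s$, one has $a_j(s)\cdot x<b_j(s)$ for all $j$ and all $x\in C\cap K$.
- (H2) For each $x\in C$ and each $j$, one has $\sigma\{s\mid a_j(s)\cdot x=b_j(s)\}=0$.
- (H3) There is an $\eta_0>0$ such that, for almost every $s$, no $x\in C\cap K$ satisfies $b_j(s)-a_j(s)\cdot x\le\eta_0$ for two different $j$.

They hold in (1.2) if $s$ consists of $h$ and the random entries of $T$, and has a density whose support is a smooth convex body (§ 5). Nothing is required of the behavior of that density near the boundary.

**THEOREM 2.** *Use independent sampling* (1.5), *with $c$ as in Theorem 1 and independent of the sample. Under* (H1),

$$\liminf_N\ \mathbb E\,e^{-tNV(x_N)}\ge\sum_k\bar p_k(1+t)^{-k}\qquad(t\ge0).\tag{1.8}$$

*Under* (H1)–(H3),

$$\big(\kappa_N,\ NV(x_N)\big)\ \Longrightarrow\ \big(\kappa,\ E_1+\dots+E_\kappa\big),\tag{1.9}$$

*where $\Pr\{\kappa=k\}=\bar p_k$ and the $E_i$ are standard exponential variables, independent of each other and of $\kappa$. Moreover, with probability tending to $1$, the spikes are then exactly the inequalities binding at $x_N$, and they belong to different scenarios.*

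If $\nu$ is differentiable almost everywhere on $\{w>0\}$, then (1.7) and (1.9) give

$$\lim_N\ \mathbb E\,e^{-tNV(x_N)}=\int\det\Big(I-\frac t{1+t}\nabla\nu(c)\Big)\,w(c)\,dc .\tag{1.10}$$

Thus the Jacobian of the singular price determines the whole limit law of infeasibility. Theorem 3 in § 5 removes the averaging over $c$ when the data are smooth and $c$ is regular.

Later work on multipliers, such as [5], [6], extends the conditions in [1] under which the singular part can be discarded. Sampling without relatively complete recourse has been studied by Liu [7], Chen and Luedtke [8], and Lam and Li [9], who obtain upper bounds on $V(x_N)$ for finite $N$. When only the constraints are sampled, Campi and Garatti [10] found the exact beta law of $V(x_N)$ for fully supported problems, those in which $n$ constraints are always essential. For other problems there are two-sided bounds in terms of the number of essential constraints [11], but no distribution-free statement conditional on that number is possible for finite $N$ [12]. Theorems 1 and 2 give the limit law of that number and the conditional limit law of $NV(x_N)$. They also allow the objective to depend on the same sample as the constraints.

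Several ideas are borrowed. When $\Phi_N=\Phi=\frac12|x|^2$, formula (1.6) and Theorem 1(a) reduce to the local Steiner formula and the weak continuity of support measures [13, Chap. 4]; see also [14]. Counting active constraints by a divergence is familiar in constrained regression [15]. The exchangeability argument in § 4 descends from [10], and related gamma laws for Poisson processes appear in [16]. The Jacobian comparison in Lemma 3 resembles objective perturbation in differential privacy [17]. The local Poisson limit in § 5 is of the type used in [18], [19], [20].

## 2. Structure of the finite programs

For $z>0$ define $T_z(c)=c+(z-1)\nu(c)$ on $U$.

**LEMMA 1.** (i) *Independent sampling almost surely gives an approximation.*

(ii) *For any approximation there is a constant $\gamma$ such that, for all large $N$ and all $c$, $\mathrm P_N(c)$ has solutions and multipliers, and $\sum_i\lambda_i\le\gamma(1+|c|)$. If $c_N\to c$ and $x_N$ solves $\mathrm P_N(c_N)$, every cluster point $(x,\rho,\nu)$ of $(x_N,\rho_N(c_N),\nu_N(c_N))$ satisfies* (1.4).

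(iii) *The set $U$ is Borel, $\nu$ is continuous on $U$, and $T_z$ is a homeomorphism of $U$ onto itself with $\nu(T_zc)=z\nu(c)$.*

*Proof.* (i) The law of large numbers gives $q_N\to\bar q$ at rational points, hence everywhere by convexity. Almost surely each $K_N^j$ contains a fixed countable dense subset of $K^j$, and every rational point outside $K^j$ is eventually excluded. So $K_N^j$ decreases to a closed convex superset of $K^j$ with the same rational points. Since $K^j$ has interior points, this superset is $K^j$.

(ii) Choose $x^\circ\in C$ and a closed ball of radius $r>0$ about $x^\circ$ inside $\operatorname{int}K$. For large $N$ the ball lies in $K_N$ [21, Chap. 4]. Solutions exist by compactness, and multipliers exist by Slater's condition. If $x$ is a solution, then

$$r\sum_i\lambda_i\le\nu_N\cdot(x-x^\circ)\le c\cdot(x-x^\circ)+\Phi_N(x^\circ)-\Phi_N(x).\tag{2.1}$$

This gives the bound, because $q_N\to\bar q$ uniformly on $C$.

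Now pass to a convergent subsequence. Lower semicontinuity of $f$ preserves the subgradient inequality, so $\rho\in\partial\Phi(x)$. Since $K_N^j\to K^j$, we have $x\in K$, and every limit of normals to $K^j_N$ at $x_N$ is normal to $K^j$ at $x$. Summing over the classes gives $\nu\in N_K(x)$.

(iii) The estimate (2.1) also holds for P, with $r|\nu|$ on the left. The set of splittings is therefore locally bounded and has closed graph as a function of $c$. It follows that $U$ is a $G_\delta$ set and that $\nu$ is continuous on it.

Let $c\in U$ have splitting $(\rho,\nu)$ at $x$. Then $(\rho,z\nu)$ is a splitting of $T_zc$ at $x$. If $(\rho-e,z\nu+e)$ is another, then $(\rho-\tau e,\nu+\tau e)$ is a splitting of $c$ for small $\tau>0$, since

$$\nu+\tau e=(1-\tau z)\nu+\tau(z\nu+e).$$

Hence $e=0$. Thus $T_zc\in U$, and $T_{1/z}$ is the inverse of $T_z$. ∎

From now on $N$ is large enough for (ii). The multiplier set of $\mathrm P_N(c)$ is compact and has closed graph, so its lexicographically least element exists and is a Borel function of $c$. The solution set is the subdifferential at $c$ of a finite convex function, so it is a singleton for almost every $c$.

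The next lemma shows that Lebesgue measure on objectives induces Lebesgue measure on the positive multipliers. It needs no general position assumption.

**LEMMA 2.** *Fix $N$ and an index set $I$ for which $\Omega_I=\{c\mid I_N(c)=I\}$ is nonempty. The vectors $\alpha_i$, $i\in I$, are linearly independent. There is a measure $\mu_I$ on $R^n$ such that, for all Borel $\varphi\ge0$,*

$$\int_{\Omega_I}\varphi\big(\rho_N(c),\lambda(c)\big)\,dc=\int\!\!\int_{(0,\infty)^I}\varphi(\rho,\lambda)\,d\lambda\,\mu_I(d\rho).\tag{2.2}$$

*On $\Omega_I$ the solution set of $\mathrm P_N(c)$ depends only on $\rho_N(c)$.*

*Proof.* Fix $c\in\Omega_I$, with multiplier $\lambda$, a solution $x$, and $\rho=\rho_N(c)$. Suppose $\sum_{i\in I}e_i\alpha_i=0$ with $e\ne0$ supported in $I$. Then $\lambda\pm\tau e$ are both multipliers for small $\tau$, and one of them precedes $\lambda$. This contradiction proves independence.

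Let $\lambda'\ge0$ be any vector with support $I$, and put $c'=\rho+\sum\lambda_i'\alpha_i$. Then $x$ solves $\mathrm P_N(c')$ with multiplier $\lambda'$. We claim that $\lambda(c')=\lambda'$.

Otherwise $\lambda'+e$ is a multiplier for $c'$, with $e$ lexicographically negative. Every multiplier is valid at every solution. So $e$ is supported on the inequalities binding at $x$, it is nonnegative off $I$, and $\rho-\sum e_i\alpha_i\in\partial\Phi_N(x)$. By convexity of $\partial\Phi_N(x)$, the vector $\lambda+\tau e$ is a multiplier for $c$ when $\tau>0$ is small. This contradicts the choice of $\lambda$ and proves the claim.

Consequently $\Omega_I$ is a disjoint union of translates $\rho+\{\sum_{i\in I}\lambda_i\alpha_i\mid\lambda_i>0\}$. Two translates of this cone in the same coset of its linear span must intersect. Each coset therefore contains at most one of them. Fubini's theorem along the cosets, followed by a linear change of variables, gives (2.2).

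Finally, the solutions are the points $x\in K_N$ at which $\rho\in\partial\Phi_N(x)$ and the inequalities in $I$ bind. This description does not involve $\lambda$. ∎

In particular $\kappa_N\le n$.

## 3. Number and size of the spikes

*Proof of Theorem 1.* Fix an approximation; at least one exists by Lemma 1(i). Let $M_{N,k}$ be the image of Lebesgue measure on $\{\kappa_N=k\}$ under $c\mapsto(\rho_N(c),\nu_N(c))$. Write $D_z(\rho,\nu)=(\rho,z\nu)$. By (2.2),

$$M_{N,k}(D_zA)=z^kM_{N,k}(A)\tag{3.1}$$

for all Borel sets $A\subset R^{2n}$.

On $\{|\rho+\nu|\le r\}$ these measures have uniformly bounded mass and, by Lemma 1(ii), uniformly bounded support. Every subsequence therefore has a further subsequence along which $M_{N,k}$ converges vaguely to a measure $M_k$ for each $k$. Along it, the indicator of $\{\kappa_N=k\}$ converges weak* in $\mathscr L^\infty$ to a function $p_k\ge0$. These functions have sum $1$, and $p_k\,dc$ is the image of $M_k$ under $(\rho,\nu)\mapsto\rho+\nu$.

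The measure $M_k$ inherits (3.1). By Lemma 1(ii) it is carried by the splittings of P. For a Borel set $B\subset U$, let $\hat B$ be the set of splittings of its points. Then $M_k(\hat B)=\int_Bp_k\,dc$, and $D_z\hat B=\widehat{T_zB}$ by Lemma 1(iii). Hence

$$\operatorname{vol}(T_zB)=\sum_kM_k(D_z\hat B)=\sum_kz^k\int_Bp_k\,dc,$$

which is (1.6). The left side depends neither on the approximation nor on the subsequence. Comparing coefficients for bounded $B$ shows that the $p_k$ are determined almost everywhere on $U$. The whole sequence of indicators thus converges weak* on $U$, and (a) follows.

For (1.7), note that every point of differentiability belongs to one of the relatively closed sets

$$U_l=\{c\in U\mid|\nu(c')-\nu(c)|\le l|c'-c|\text{ whenever }c'\in U,\ |c'-c|<1/l\}.$$

On pieces of $U_l$ of diameter less than $1/l$, the map $T_z$ is Lipschitz and injective. The area formula [22, § 3.2] and (1.6) give

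$$\sum_kp_k(c)z^k=\big|\det(I+(z-1)\nabla\nu(c))\big|$$

at almost every point of differentiability, first for all rational $z>0$ and then for all $z>0$. The left side never vanishes for $z>0$, and the determinant equals $1$ at $z=1$. The absolute value can therefore be removed.

The convergence in (b) follows from Lemma 1(ii). For the second assertion, let $B_r$ be the ball of radius $r$ about $0$. Fix $I$, an index $i\in I$ and an integer $l\ge1$. The translates of

$$\{c\in\Omega_I\cap B_r\mid\lambda_i(c)\le1/l\}$$

by $0,\alpha_i/l,\dots,(l-1)\alpha_i/l$ are disjoint subsets of $\Omega_I\cap B_{r+1}$, by the claim proved in Lemma 2. Summing over $i$ and $I$, we get

$$\operatorname{vol}\{c\in B_r\mid 0<\lambda_i(c)\le1/l\text{ for some }i\}\le\frac nl\operatorname{vol}B_{r+1},$$

uniformly in $N$. Since $w$ is summable, this proves (b).

For (c), write the multipliers in each class as their total times their shares. In these coordinates, Lebesgue measure on $(0,\infty)^I$ is the product of a measure on the totals and the uniform probability $d\theta$ on the shares. Given $c\in\Omega_I$ and a second share vector $\theta'$, let $c'$ be obtained by keeping $\rho_N$ and the totals and substituting $\theta'$ for $\theta_N(c)$.

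By Lemma 2, the involution $(c,\theta')\mapsto(c',\theta_N(c))$ preserves the measure $dc\,d\theta'$, the set $I_N$ and the solution. The total variation distance in (c), taken as a supremum over events, is therefore at most

$$\iint\big(w(c)-w(c')\big)^+\,dc\,d\theta'.\tag{3.2}$$

For almost every $c$ with $w(c)>0$, the solutions $x_N$ converge to the unique solution $x$ of $\mathrm P(c)$. Every cluster point of binding normals of class $j$ is then the single unit normal to $K^j$ at $x$. The totals are bounded, so $c'\to c$ uniformly in $\theta'$.

If $\tilde w\ge0$ is continuous with compact support, then (3.2) is at most

$$2\|w-\tilde w\|_1+\iint_{\{w(c)>0\}}\big(\tilde w(c)-\tilde w(c')\big)^+dc\,d\theta'.$$

The second term tends to $0$ by dominated convergence, and the first can be made arbitrarily small. ∎

**COROLLARY 1A.** *Let $\Phi$ be of class $C^2$ on an open set $O$, and let $\psi(c)=-\min\mathrm P(c)$. For almost every $c$ such that $\mathrm P(c)$ has a solution $x\in O$,*

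$$\nabla\nu(c)=I-\nabla^2\Phi(x)\,\nabla^2\psi(c).$$

*The eigenvalues $\pi_1,\dots,\pi_n$ of this matrix lie in $[0,1]$, and $(p_k(c))$ is the law of a sum of independent Bernoulli variables with these parameters.*

*Proof.* The solution set of $\mathrm P(c)$ is $\partial\psi(c)$, and this monotone mapping is single-valued and differentiable at almost every $c$ [21, Chap. 12]. Differentiating $\nu(c)=c-\nabla\Phi(x(c))$ gives the formula.

A product of two positive semidefinite matrices has real nonnegative eigenvalues, so $\pi_i\le1$. By (1.7), the polynomial $\prod_i(1-\pi_i+z\pi_i)$ has no positive root, so $\pi_i\ge0$. ∎

## 4. The probability of infeasibility

The difficulty in Theorem 2 is that the same scenarios determine both the objective and the constraints. Deleting a few cost terms may change which constraints bind. The following lemma shows that it hardly changes the *law* of the solution.

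**LEMMA 3.** *For each probability density $w$ there is a function $\omega$, with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, having the following property. Let $\Psi$ be closed proper convex with bounded domain, and let $g$ be convex on $R^n$ with Lipschitz constant $\varepsilon$. If $c$ has density $w$, the laws of the minimizers of $\Psi(x)-c\cdot x$ and $\Psi(x)+g(x)-c\cdot x$ differ by at most $\omega(\varepsilon)$ in total variation.*

*Proof.* Denote the minimizers, which are unique for almost every $c$, by $x(c)$ and $x'(c)$. Suppose first that $w$ is continuous with compact support, and put $w_\varepsilon(c)=\min_{|e|\le\varepsilon}w(c+e)$.

Choose smooth strongly convex functions $\Psi_l$ epi-converging to $\Psi$. They can be obtained by mollifying Moreau envelopes and adding small quadratics. Let $g_l$ be mollifications converging uniformly to $g$. The corresponding minimizers $x_l(c)$ and $x_l'(c)$ converge to $x(c)$ and $x'(c)$ whenever the latter are unique [21, Chap. 7].

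The maps $\nabla\Psi_l$ and $\nabla\Psi_l+\nabla g_l$ are diffeomorphisms of $R^n$. Also $|\nabla g_l|\le\varepsilon$, and $\nabla^2g_l$ is positive semidefinite. For bounded continuous $\varphi\ge0$ it follows that

$$\begin{aligned}\int\varphi(x_l'(c))\,w(c)\,dc&=\int\varphi(x)\,w(\nabla\Psi_l+\nabla g_l)\det(\nabla^2\Psi_l+\nabla^2g_l)\,dx\\&\ge\int\varphi(x)\,w_\varepsilon(\nabla\Psi_l)\det\nabla^2\Psi_l\,dx=\int\varphi(x_l(c))\,w_\varepsilon(c)\,dc .\end{aligned}$$

Letting $l\to\infty$, we find that the law of $x'(c)$ dominates the image of $w_\varepsilon\,dc$ under $x(\cdot)$. So does the law of $x(c)$. Their distance is therefore at most $1-\int w_\varepsilon$, which tends to $0$ with $\varepsilon$.

For general $w$, let $\omega(\varepsilon)$ be the infimum of $\|w-\tilde w\|_1+1-\int\tilde w_\varepsilon$ over continuous compactly supported densities $\tilde w$. ∎

*Proof of Theorem 2.* Put $X=C\cap K$ and

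$$\ell(s)=\min_j\min_{x\in X}\big(b_j(s)-a_j(s)\cdot x\big),\qquad\Delta_N=\max_{x\in C\cap K_N}\operatorname{dist}(x,X).$$

By (H1), $\ell>0$ almost surely. The compact sets $C\cap K_N$ decrease to $X$, so $\Delta_N\to0$ almost surely.

If $\sigma\{\ell\le\eta\}=0$ for some $\eta>0$, then eventually nothing binds and $\kappa_N=V(x_N)=0$, so the theorem holds. Otherwise choose $\eta_N\downarrow0$ so slowly that

$$\Pr\{\Delta_N<\eta_N\}\to1,\qquad N\sigma\{\ell\le\eta_N\}\to\infty .$$

Call a scenario *critical* if $\ell(s)\le\eta_N$. On the event $\mathscr G_N=\{\Delta_N<\eta_N\}$, only critical scenarios can bind at points of $C\cap K_N$.

*Step 1: separating costs from constraints.* Let $\tilde q_N$ be obtained from $q_N$ by deleting the terms of the critical scenarios. The difference $q_N-\tilde q_N$ is convex with Lipschitz constant

$$\varepsilon_N=\frac1N\sum_{l\le N}L(s_l)\,1\{\ell(s_l)\le\eta_N\}.$$

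For each $\eta>0$, the law of large numbers gives $\limsup\varepsilon_N\le\int_{\{\ell\le\eta\}}L\,d\sigma$. Thus $\varepsilon_N\to0$ almost surely. The same argument applies to the values at $0$, so $\tilde q_N\to\bar q$.

Let $\tilde x_N$ minimize $f+\tilde q_N-c\cdot x$ over $K_N$. Applying Lemma 3 conditionally on the sample gives

$$\mathbb E\,\varphi_N(x_N)-\mathbb E\,\varphi_N(\tilde x_N)\to0\tag{4.1}$$

for any measurable functions $\varphi_N$ with values in $[0,1]$, which may also depend on $s_1,\dots,s_N$.

*Step 2: adding constraints.* Fix $t\ge0$ and put $N'=N+\lfloor tN\rfloor$. Let $\hat x_N$ minimize the same objective $f+\tilde q_N-c\cdot x$ over $K_{N'}$. In this program, order the scenarios by an independent uniform random permutation. Let $\hat\kappa_N$ be its number of spikes, and let $J$ be the set of indices of the scenarios carrying them. Then $|J|\le\hat\kappa_N\le n$.

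Almost surely these programs form an approximation. Theorem 1(a) and bounded convergence give

$$\Pr\{\hat\kappa_N=k\}\to\bar p_k .\tag{4.2}$$

Condition on $c$, on the set of critical indices up to $N'$, and on the values of the noncritical scenarios. The objective is then fixed, and the critical scenarios are independent and identically distributed. The conditional law of $J$ is therefore invariant under permutations of the critical indices.

Let $R$ and $R'$ count the critical indices up to $N$ and $N'$. Given also that $J$ consists of $k$ critical indices, the probability that $J\subset\{1,\dots,N\}$ is $\binom Rk/\binom{R'}k$. Now $R\to\infty$ and $R'/R\to1+t$ in probability, and $J$ consists of critical indices on $\mathscr G_N$. Consequently

$$\Pr\{J\subset\{1,\dots,N\},\ |J|=k\}=(1+t)^{-k}\Pr\{|J|=k\}+o(1).\tag{4.3}$$

If $J\subset\{1,\dots,N\}$, then $\hat x_N$ satisfies the Kuhn–Tucker conditions of the program over $K_N$, so $\tilde x_N=\hat x_N\in K_{N'}$. The added scenarios are independent of $\tilde x_N$. Hence

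$$\mathbb E\,(1-V(\tilde x_N))^{N'-N}=\Pr\{\tilde x_N\in K_{N'}\}\ge\mathbb E\,(1+t)^{-\hat\kappa_N}+o(1).$$

Since $(1-v)^{\lfloor tN\rfloor}-e^{-tNv}\to0$ uniformly for $v\in[0,1]$, inequality (1.8) follows from (4.1) and (4.2).

*Step 3: equality.* Assume (H2) and (H3), and condition as in Step 2. For a fixed set $F$ of critical indices, let $x_F$ minimize the objective subject only to the constraints of the scenarios in $F$. It is almost surely unique. By (H2) and conditional independence, almost surely no critical scenario outside $F$ binds at $x_F$. This holds simultaneously for the finitely many sets $F$.

On $\mathscr G_N$ we have $\hat x_N=x_J$, so the scenarios binding at $\hat x_N$ are exactly those in $J$. Once $\eta_N\le\eta_0$, condition (H3) allows each scenario only one binding inequality at any point of $C\cap K_N$. Write $k_N(x)$ for the number of inequalities of the first $N$ scenarios that bind at $x$. With probability tending to $1$,

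$$k_{N'}(\hat x_N)=|J|=\hat\kappa_N .$$

If $\tilde x_N\in K_{N'}$, then $\hat x_N=\tilde x_N$. By (H2), almost surely none of the added scenarios binds there, so $J\subset\{1,\dots,N\}$. Thus the event in (4.3) agrees, up to probability $o(1)$, with

$$\{\tilde x_N\in K_{N'},\ k_N(\tilde x_N)=k\}.$$

Combining (4.1), (4.2) and (4.3), we obtain

$$\mathbb E\big[e^{-tNV(x_N)};\ k_N(x_N)=k\big]\to\bar p_k(1+t)^{-k}.\tag{4.4}$$

Taking $t=0$ shows that $k_N(x_N)$ has the same limit law as $\kappa_N$. Since $\kappa_N\le k_N(x_N)$, the two are equal with probability tending to $1$. Finally, $(1+t)^{-k}$ is the Laplace transform of $E_1+\dots+E_k$, so (4.4) proves (1.9). ∎

**COROLLARY 2A.** *In Theorem 2, assume* (H1)–(H3), *$k\ge1$ and $\bar p_k>0$. Given that exactly $k$ sampled inequalities bind, $NV(x_N)$ converges to the gamma law with shape $k$ and scale $1$.*

*Proof.* Divide (4.4) by the same relation at $t=0$. ∎

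Gamma quantiles divided by $N$ therefore give asymptotically exact conditional confidence limits for $V(x_N)$. They can be read off from the solved program without further sampling.

**COROLLARY 2B.** *In Theorem 2, assume* (H1)–(H3). *Then $NV(x_N)\to0$ in probability if and only if $\nu(c)=0$ almost surely, that is, if and only if summable scenario prices suffice for $\mathrm P(c)$ almost surely.*

*Proof.* By (1.6), $p_0=1$ almost everywhere on $\{\nu=0\}$. Where $\nu(c)\ne0$, Theorem 1(b) gives $\kappa_N\ge1$ eventually, so $p_0=0$ almost everywhere there. Now apply (1.9). Under (H1) we have $\partial Q(s,x)=\partial q(s,x)$ almost surely for $x\in C\cap K$, which gives the interpretation of $\nu(c)=0$. ∎

## 5. Analysis of the smooth case

Suppose $S\subset R^d$ is a compact convex body, and $\sigma$ is absolutely continuous with support $S$. Suppose that before normalization the induced constraints are

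$$g_j(s,x)=s\cdot\phi_j(x)+\chi_j(x)\le0,$$

with $\phi_j$ and $\chi_j$ affine. Put $G_j(x)=\max_{s\in S}g_j(s,x)$. Near $C$, the set $K^j$ is given by $G_j\le0$.

**PROPOSITION.** *Assume that $S$ has only one unit normal at each boundary point. Assume also that, for each $x\in C$, the vectors $\phi_j(x)$ with $G_j(x)=0$ are nonzero and point in different directions. Then* (H1)–(H3) *hold.*

*Proof.* If $G_j(x)=0$ and $s\in\operatorname{int}S$, then $g_j(s,x)<0$. This gives (H1). For fixed $x\in C$, the set $\{s\mid g_j(s,x)=0\}$ is empty or lies in a hyperplane, which gives (H2).

If (H3) failed, compactness would give $s\in S$, $x\in C\cap K$ and $j\ne j'$ with $g_j(s,x)=g_{j'}(s,x)=0$. Then $G_j(x)=G_{j'}(x)=0$, and both $\phi_j(x)$ and $\phi_{j'}(x)$ would be outer normals to $S$ at $s$. This is impossible. ∎

The second assumption holds in (1.2) when $s$ consists of $h$ and the random entries of $T$. The $h$-components of the $\phi_j(x)$ then generate distinct extreme rays of the polar cone.

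If $S$ has a $C^2$ boundary of positive Gauss curvature, then $G_j$ is of class $C^2$ wherever $\phi_j\ne0$. In this case call $c$ *regular* if $\mathrm P(c)$ has a solution $\bar x$ such that:

- $\Phi$ is of class $C^2$ near $\bar x$, and $A=\nabla^2\Phi(\bar x)$ is positive definite;
- the gradients $\nabla G_j(\bar x)$ of the binding constraints are linearly independent;
- $\nu(c)=\sum\Lambda_j\nabla G_j(\bar x)$, summed over the binding $j$, with every $\Lambda_j>0$.

By the implicit function theorem, the regular vectors form an open subset of $U$, on which $\bar x$, $\Lambda_j$ and $\nu$ are of class $C^1$.

**THEOREM 3.** *In addition to the hypotheses of the Proposition, assume that $d\ge2$, that $S$ has a $C^2$ boundary of positive Gauss curvature, that the density of $\sigma$ is continuous and positive on $S$, and that $L^2$ is summable. Fix a regular $c$, sample independently, and let $x_N$ be any measurable choice of solution. Then* (1.9) *holds with*

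$$\mathbb E\,z^\kappa=\det\big(I+(z-1)\nabla\nu(c)\big).$$

*The numbers of spikes in the various classes and their shares converge jointly with* (1.9). *Given those numbers, the limiting shares are uniform on the product of simplices and independent of the limit of $NV(x_N)$.*

*Proof.* We show that a limit law exists and is continuous in $c$. Theorems 1 and 2 will then identify it. Constraints with $G_j(\bar x)<0$ are slack near $\bar x$ for every scenario, so only the binding $j$ need be considered.

*Rescaling.* Put $\delta=N^{-1/(d+1)}$. Write $x=\bar x+\delta u+\delta^2v$, where $u$ is orthogonal to the binding gradients and $v$ lies in their span. The numbers $\zeta_j=\nabla G_j(\bar x)\cdot v$ are coordinates for $v$.

The convex function

$$\xi\mapsto\delta^{-2}\big[\Phi_N(\bar x+\delta\xi)-\Phi_N(\bar x)-\delta\nabla\Phi(\bar x)\cdot\xi\big]$$

has mean tending to $\frac12\xi\cdot A\xi$ and variance at most $|\xi|^2\int L^2d\sigma/(N\delta^2)$. The variance tends to $0$ because $d\ge2$. By convexity, the convergence is locally uniform in probability. So the objective, after subtracting a constant and dividing by $\delta^2$, converges in this sense to

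$$\tfrac12u\cdot Au-\sum_j\Lambda_j\zeta_j .\tag{5.1}$$

Let $\bar s_j$ maximize $g_j(\cdot,\bar x)$ on $S$. These points are distinct. Put $e_j=\phi_j(\bar x)/|\phi_j(\bar x)|^2$ and write $s=\bar s_j+\delta y-\delta^2\tau e_j$ with $y\perp e_j$. If $H_j$ is the linear part of $\phi_j$, then

$$\delta^{-2}g_j(s,x)=\zeta_j-\tau+(y-\delta\tau e_j)\cdot H_j(u+\delta v).\tag{5.2}$$

Positive curvature gives $\tau\ge\epsilon|y|^2$ on $S$ for some $\epsilon>0$. Hence, for bounded $(u,v)$, only a bounded window of points $(y,\tau)$ can be binding or violated, uniformly in large $N$.

The rescaled sets $S$ converge to solid paraboloids, and $N\delta^{d+1}=1$. On bounded windows the rescaled samples therefore converge in total variation to independent Poisson processes $\Pi_j$, each of constant intensity on its paraboloid.

*The limit program.* This is to minimize (5.1) subject to

$$\zeta_j+y\cdot H_ju\le\tau\qquad\text{for all }(y,\tau)\in\Pi_j .\tag{5.3}$$

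Eliminating $\zeta_j=\min_{\Pi_j}(\tau-y\cdot H_ju)$ leaves a finite strongly convex function of $u$, so the solution is unique.

Only finitely many constraints matter locally. By Carathéodory's theorem there are positive multipliers on a finite set $F$ of points with linearly independent constraint gradients. The set $F$ meets every class, since each $\Lambda_j>0$, and it alone determines the solution. By the Mecke formula [23, Chap. 4], almost surely no finite set of Poisson points determines a solution at which a further point binds, because that point would lie on a prescribed hyperplane. The binding constraints are thus exactly those in $F$.

*Convergence.* On an arbitrarily large window, couple the rescaled sample to coincide with the Poisson processes with probability tending to $1$. The rescaled objective and constraints converge locally uniformly. The limit program has a unique solution, and it is strictly feasible nearby, as one sees by decreasing the $\zeta_j$. By convexity all rescaled solutions converge to that solution, and with probability tending to $1$ only members of $F$ can bind.

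Subgradients of the rescaled objectives converge to the gradient of (5.1) [3, Thm. 24.5]. Linear independence then gives convergence of the multipliers to their positive limits. Normalizing the inequalities multiplies those of class $j$ by factors with the common limit $|\nabla G_j(\bar x)|$. Hence the numbers of spikes and the shares converge. By (5.2), $NV(x_N)$ converges jointly with them to the total intensity of the regions $\{\tau<\zeta_j+y\cdot H_ju\}$ cut off by the limit solution.

*Identification.* The same argument, centered at the solution of $\mathrm P(c_N)$, gives the same limit for every sequence $c_N\to c$, because all the local data depend continuously on $c$. The limit law is therefore continuous on the regular set. By dominated convergence, its average against any density on that set is the law described by Theorems 1 and 2. This identifies it for almost every regular $c$. Continuity of the law and of $\nabla\nu$ extends the identification to every regular $c$. ∎

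*Example 1.* The program in [1, Example 2], with the inactive bound $x\le2$ added, has $C=[0,2]$, $f=0$ on $C$, $q(s,x)=s-x$ and $c=-2$. The induced constraint is $x\ge s$, with $s$ uniform on $[0,1]$. For $c<-1$ we have $\nu(c)=c+1$, so (1.7) equals $z$ and there is one spike. At $c=-2$ it adds $N$ to the ordinary price $1$, which is the price $N+1$ observed in [1]. Also $NV(x_N)=N(1-\max_ls_l)$ is asymptotically exponential.

*Example 2.* Let $f(x)=\frac12|x|^2$ on the ball of radius $2$, and let $q=0$. Impose $s\cdot x\le1$, where $s$ has any density whose support is the unit ball. Then $K$ is the unit ball. For $|c|>1$ we have $\nu(c)=c-c/|c|$, whose Jacobian has the eigenvalue $1$ once and the eigenvalue $1-1/|c|$ with multiplicity $n-1$. Thus, given $c$,

$$\kappa=1+\operatorname{Binomial}\Big(n-1,\ 1-\frac1{|c|}\Big),$$

and the integrand in (1.10) is $w(c)$ times

$$\frac1{1+t}\Big(\frac{1+t/|c|}{1+t}\Big)^{n-1}.$$

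The true program has a single critical scenario, $c/|c|$, yet the sampled program divides its price among a random number of scenarios. If $n\ge2$ and the density is continuous and positive, Theorem 3 gives these laws for each fixed $c$ with $|c|>1$.

For arbitrary approximations the averaging over $c$ is needed. Circumscribed polygons in the plane, each with a side tangent at $c/|c|$, always give $\kappa_N(c)=1$.

*Example 3.* Neither (H1) nor (H3) can be omitted from (1.9). For (H3), let $C=[0,2]^2$, let $f$ and $q$ vanish, and take $c$ with negative components. Impose $x_1\ge s$ and $x_2\ge s$, with $s$ uniform on $[0,1]$. There are two spikes, but $NV(x_N)$ is asymptotically exponential.

For (H1), let $s$ be uniform on the unit circle and impose $s\cdot x\le1$. Take $f=0$ on the disc of radius $2$, $q(s,x)=|s^\perp\cdot x|$, and $c$ uniform on the annulus $1<|c|<2$. Since $\bar q(x)=2|x|/\pi$, we have $\nu(c)\ne0$, so (1.9) would leave no mass at $0$. However, the feasible point $s_l$ solves $\mathrm P_N(c)$ for all $c$ in a half-strip of width $2/N$, which starts near $2s_l/\pi$ and has direction $s_l$. These $N$ strips cover an area of the annulus tending to $2$. Hence $\liminf\Pr\{V(x_N)=0\}\ge2/(3\pi)$.

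## 6. Conclusion

For the programs considered here, the singular multiplier can be observed in finite computations. Its resultant $\nu(c)$, when unique, is the limit of at most $n$ price spikes. After averaging over the linear term of the objective, the number of spikes has a limit law that depends only on the true program, and this law is given by the Jacobian of $\nu$ wherever that exists. Under independent sampling and (H1)–(H3), each spike contributes one independent exponential variable to $NV(x_N)$. In the same setting, summable prices suffice exactly when the probability of having no recourse is of smaller order than $1/N$.

The results are limits in distribution, without rates or convergence of the moments of $NV(x_N)$. They are proved for a fixed objective only under the hypotheses of Theorem 3. Programs with more than two stages, or with curved feasible sets in individual scenarios, are not covered.
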